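# A penalty lighter than BIC for the joint order of Markov chains with Markov regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider penalized maximum likelihood estimation of the number $k$ of regimes and the memory $m$ of a finite-alphabet Markov chain with Markov regime. Chambaz and Matias obtained strong consistency by adding up the BIC penalties of all smaller models. We show that a single term $cN(k,m)\log n$ is enough, where $N(k,m)$ is the dimension and $c$ is an absolute constant *strictly smaller* than the BIC constant $1/2$. No bound on the order is required, nor any positivity or identifiability assumption. The result covers hidden Markov models, for which BIC is therefore consistent but not minimal. Models of equal dimension have to be separated by a small correction, and an example shows that this correction cannot be omitted.

*Keywords and phrases.* Markov regime, hidden Markov model, order estimation, BIC, Shtarkov sum.

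## 1. Introduction

### Markov chains with Markov regime

Fix an alphabet $\mathcal Y$ with $r\ge2$ letters. A Markov chain with Markov regime (MCMR) is driven by a hidden Markov chain $\{X_v\}$ on $\{1,\dots,k\}$ with transition probabilities $a(i,j)$. Given this chain and the earlier letters, $Y_v$ has distribution $b(\cdot\,|\,Y_{v-m}^{v-1};X_v)$. Hidden Markov models (HMMs) are the case $m=0$.

The parameter $\theta=(a,b)$ ranges over a product of simplices $\Theta^{k,m}$ of dimension
$$N(k,m)=k(k-1)+kr^m(r-1).$$
We write $\Pi^{k,m}$ for the set of distributions of $\{Y_v\}$ under all stationary versions of these processes. The observations $Y_1^n$ come from an ergodic $\mathbb P_0\in\bigcup_{k,m}\Pi^{k,m}$.

### The order and its estimation

The models are not nested. Following Chambaz and Matias [4], we order the pairs $(k,m)$ by increasing $N(k,m)$, then by increasing $k$, and denote this ordering by $\prec$. The order $(k_0,m_0)$ of $\mathbb P_0$ is the first pair whose model contains $\mathbb P_0$. Theorem 3.1 of [4] gives strong consistency, without prior bounds, for a penalty that exceeds
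$$\sum_{(k',m')\preccurlyeq(k,m)}\tfrac12N(k',m')\log n .$$
It leaves open the case of the BIC penalty $\frac12N(k,m)\log n$.

That theorem extends the coding approach to HMM order estimation [7, 9, 12, 13]. The approach bounds the Shtarkov sum [14] of a model of dimension $N$ by about $n^{N/2}$. This bound is too large to establish the consistency of BIC.

More is known for simpler families. For Markov chains, Csiszár and Shields [6] proved that BIC is consistent without a prior bound, and van Handel [16] reached penalties of order $\log\log n$ under a growing bound. Gassiat and van Handel [10] obtained such penalties for location mixtures. They noted that the consistency of BIC for HMMs was unknown even with a prior bound. The results on BIC in [8, 18] concern finite nested lists of regular models, and regularity fails when a model has superfluous regimes.

### Content of the paper

We prove strong consistency for penalties below BIC. The main step is to show that removing a set of very small $\mathbb P_0$-probability reduces the Shtarkov sums of all models at once to $n^{(1/2-\delta)N+1}$, where $\delta>0$ is an absolute constant. Our $\delta$ is very small, and we do not determine its best value.

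Section 2 describes the estimator. Section 3 states the theorem and treats overestimation and underestimation in turn. Section 4 gives the example concerning models of equal dimension. The two main lemmas are proved in the appendices.

## 2. Estimation procedure

Let $\mathrm{ML}_{k,m}(y_1^n)=\sup_{\mathbb P\in\Pi^{k,m}}\mathbb P(y_1^n)$. For a function $f$ tending to infinity, we study any choice of
$$\widehat{(k,m)}_n\in\operatorname*{argmin}_{k\ge1,\ m\ge0}\Big(-\log \mathrm{ML}_{k,m}(Y_1^n)+f(k,m)\log n\Big).\tag{1}$$

We call $S_v=(X_v,Y_{v-m+1}^v)$ the *state*. There are $K=kr^m$ states, and $\max(K,k^2)\le N=N(k,m)$. Let $\mathbb Q_\theta$ be the distribution of the process when $S_0$ is uniform. Then $\mathrm{ML}_{k,m}\le K\sup_\theta\mathbb Q_\theta$.

Since $\mathbb P_0$ is ergodic, we may restrict a representation of it to one recurrent class. Thus, under $\mathbb P_0$, each $Y_v$ is a function of $Z_v$, where $Z$ is a stationary irreducible finite Markov chain. Let $\pi_*>0$ be its smallest stationary mass, and let $\mathbb P^z$ be the distribution of $Y_1^\infty$ given $Z_0=z$.

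**Lemma 2.1.** *There is a set $\mathcal G_n\subset\Theta^{k,m}$ of cardinality at most $s^N$, where $s=\lceil n^{1/2}N^{-1/4}\rceil$, such that for all words $y$ of length at most $n$,*
$$\mathrm{ML}_{k,m}(y)\le Ke^{8(1+r)N}\max_{\theta\in\mathcal G_n}\mathbb Q_\theta(y).$$
*All the probabilities $a(i,j)$ and $b(\cdot|\cdot)$ of points of $\mathcal G_n$ are at least $(16n)^{-(k+r)}$.*

*Proof.* Generate each transition and each letter by successive binary choices (stick-breaking). Their probabilities $p_1,\dots,p_N$ parametrize $\Theta^{k,m}$. Restrict each $p_i$ to the values $\sin^2(\pi(j-\frac12)/2s)$, $1\le j\le s$, which lie in $[1/4s^2,1-1/4s^2]$.

Let $d(p|p')$ be the binary relative entropy. The inequality $d(p|p')\le(p-p')^2/(p'(1-p'))$ shows that rounding to the nearest angle gives $d(p|p')\le8/s^2$.

Take a maximizer of $\mathbb Q_\theta(y)$. Under it, let $n_i$ be the expected number of uses of choice $i$ given $y$, so that $\sum n_i\le n(k+r)$. A maximizer is a fixed point of the EM algorithm. By Jensen's inequality, rounding therefore lowers the log-likelihood by at most $\sum n_id(p_i|p_i')\le8(1+r)N$. ∎

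## 3. Consistency issue

**Theorem 3.1.** *There is an absolute constant $c_\star\in(0,1/2)$ with the following property. Let $\mathbb P_0$ be a stationary ergodic MCMR of order $(k_0,m_0)$. Let $f$ be strictly increasing for $\prec$ and satisfy*
$$\inf_{k,m}\{f(k,m)-c_\star N(k,m)\}>-\infty .$$
*Then, $\mathbb P_0$-almost surely, the estimator (1) equals $(k_0,m_0)$ for all large $n$. Moreover,*
$$\mathbb P_0\{\widehat{(k,m)}_n\ne(k_0,m_0)\}\le n^{-\Delta+o(1)},\qquad \Delta=\min_{(k,m)\succ(k_0,m_0)}f(k,m)-f(k_0,m_0).$$

**Remark 3.2.** For every $c\ge c_\star$, the theorem applies to the penalty
$$c\,\big(N(k,m)-1/k\big)\log n.$$
The term $1/k$ only breaks ties. For consistency, the proof needs $f(k,m)>f(k_0,m_0)$ only for the other competing models that contain $\mathbb P_0$. This has two consequences.

- The penalty $cN\log n$, and BIC in particular, is strongly consistent whenever $\mathbb P_0$ belongs to a single model of least dimension.
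- If $\mathbb P_0$ is an HMM and only HMMs compete, then $cN(k,0)\log n$ is strongly consistent for the number of hidden states, for every $c\ge c_\star$.

The theorem follows from Propositions 3.3 and 3.6.

### 3.1. No overestimation

**Proposition 3.3.** *In the setting of Theorem 3.1, the event $\widehat{(k,m)}_n\succ(k_0,m_0)$ has probability at most $n^{-\Delta+o(1)}$. Almost surely, it occurs only finitely often.*

The proof uses one lemma for large models and another for fixed ones.

**Lemma 3.4.** *There is an absolute constant $\delta\in(0,1/2)$ with the following property. For every ergodic MCMR $\mathbb P_0$ and all large $n$, there is $\Omega_n\subset\mathcal Y^n$ with $\mathbb P_0(\Omega_n)\ge1-\exp(-n^{1/5})$ such that, for all $(k,m)$,*
$$\sum_{y\in\Omega_n}\mathrm{ML}_{k,m}(y)\le n^{(1/2-\delta)N(k,m)+1}.$$

**Lemma 3.5.** *For fixed $(k,m)$ and $x>0$,*
$$\mathbb P_0\Big\{\max_{n/2<v\le n}\frac{\mathrm{ML}_{k,m}(Y_1^v)}{\mathbb P_0(Y_1^v)}\ge n^x\Big\}\le n^{-x+o(1)}.$$

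*Proof of Proposition 3.3.* Put $c_\star=(1-\delta)/2$. Since $\mathrm{ML}_{k_0,m_0}\ge\mathbb P_0$, the pair $(k,m)$ can be selected only if
$$\mathrm{ML}_{k,m}(Y_1^n)\ge n^{f(k,m)-f(k_0,m_0)}\,\mathbb P_0(Y_1^n).\tag{2}$$
By Lemma 3.4, the part of this event lying in $\Omega_n$ has probability at most $n^{C-\delta N/2}$, where $C$ depends only on $f$ and $(k_0,m_0)$. At most $\sqrt N$ models have dimension $N$. Hence, for a large fixed $N_1$, the probability of selecting a model with $N\ge N_1$ is $O(n^{-\Delta-2})$.

Finitely many pairs $(k,m)\succ(k_0,m_0)$ remain. For each of them, Lemma 3.5 bounds by $n^{-\Delta+o(1)}$ the probability that (2) holds at some sample size in $(n/2,n]$. The Borel–Cantelli lemma along powers of two completes the proof. ∎

### 3.2. No underestimation

The almost sure part of the next statement is essentially [4, Prop. 3.6]. We include a proof that also gives the rate.

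**Proposition 3.6.** *If $\mathbb P_0\notin\Pi^{k,m}$, the probability of (2) decreases exponentially in $n$.*

*Proof.* Fix $\theta\in\Theta^{k,m}$. Its stationary output distributions form a compact convex set that does not contain $\mathbb P_0$. So some function $g$ of finitely many letters has positive mean under $\mathbb P_0$ and negative mean under each of them.

By Cesàro convergence, for some large $u$ the sum of $u$ consecutive translates of $g$ has mean below $-1$ from every initial state. This remains true in a neighbourhood of $\theta$.

Let $E_n$ be the event that the translates of $g$ along $Y_1^n$ have nonnegative sum. Apply the Azuma–Hoeffding inequality to the even and to the odd blocks of $u$ translates. It gives $\mathbb Q_{\theta'}(E_n)\le e^{-cn}$ for large $n$, uniformly in that neighbourhood. The same argument for $Z$ gives $\mathbb P_0(E_n^c)\le e^{-cn}$. Consequently,
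$$\mathbb P_0\{\mathbb Q_{\theta'}(Y_1^n)\ge e^{-cn/2}\mathbb P_0(Y_1^n)\}\le2e^{-cn/2}.$$
By compactness, one $c>0$ works on all of $\Theta^{k,m}$. We conclude by a union bound over the polynomially many points of Lemma 2.1. ∎

## 4. Models of equal dimension

**Proposition 4.1.** *For $r=3$ there is an ergodic $\mathbb P_0$ of order $(1,1)$ such that*
$$\liminf_n\mathbb P_0\{\widehat{(k,m)}_n\ne(1,1)\}>0$$
*whenever $f$ is a function of $N$ alone. In particular, uncorrected BIC is not consistent for the order defined by $\prec$.*

*Proof.* Here $N(1,1)=N(2,0)=6$. Let $\mathbb P_s$ be the stationary two-state HMM with $a(1,1)=a(2,2)=2/3$ and emission distributions $(1-s,s,0)$ and $(0,\frac12,\frac12)$. Then $\mathbb P_0$ is a Markov chain with positive transitions and is not i.i.d., so its order is $(1,1)$.

Put $\phi_v=2$ if $Y_v=1$, and $\phi_v=1/2$ otherwise. Sum over the sets of letters 2 that are attributed to regime 1. Two adjacent members of such a set contribute a transition factor $1\ge(1/2)^2$. Hence
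$$\frac{\mathbb P_s}{\mathbb P_0}(Y_1^n)\ge(1-s)^{\#\{v:Y_v=1\}}\prod_{v=2}^{n-1}\big(1+2s\,\phi_{v-1}\phi_{v+1}\mathbb 1\{Y_v=2\}\big).$$

Let $U_n$ be the vector of centred counts of consecutive pairs, divided by $\sqrt n$, and let
$$V_n=2n^{-1/2}\sum_{v=2}^{n-1}(\phi_{v-1}-1)(\phi_{v+1}-1)\mathbb 1\{Y_v=2\}.$$
On $\{|U_n|\le1\}$, the choice $s=n^{-1/2}$ gives $\log(\mathrm{ML}_{2,0}/\mathbb P_0)\ge V_n-C$. On the same event, the $\chi^2$ bound on relative entropy gives $\log(\mathrm{ML}_{1,1}/\mathbb P_0)\le C$.

Given $Y_v=2$, the past and the future are independent and $\phi_{v\pm1}$ have mean 1. The terms of $V_n$ are therefore nondegenerate martingale differences, uncorrelated with all the pair counts. By the central limit theorem for finite chains, $(U_n,V_n)$ has a centred Gaussian limit whose two components are independent. Thus $\mathrm{ML}_{2,0}>\mathrm{ML}_{1,1}$ with probability bounded away from zero. ∎

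## Appendix A. Proof of Lemma 3.4

We cut the path into blocks, and $\mathcal G_n$ into cells on which the distribution of a block varies little. In general, making the blocks $t$ times longer multiplies the number of cells by $(Ct)^{N/2}$. At certain *regular* time scales, the blocks can be lengthened by a further large factor at no cost. An entropy bound shows that most scales are regular.

The idea of sharing a limited amount of information between time scales comes from memory lower bounds for the coin problem [1, 2].

In this appendix, $n$ is large, $C$ denotes absolute constants, and parameters lie in $\mathcal G_n$. We write $\mathbb P_x$ and $\mathbb E_x$ for the process with parameter $\theta$ started from state $x$. For a signed measure, $\|\cdot\|$ is the sum of the absolute masses.

### A.1. Blocks

A *marking* is a function $\mu$ from the states to $(0,1]$. Given the path, each time $v\ge1$ is marked independently with probability $\mu(S_v)$. The marks cut the path into $\mu$-blocks. Of each block we record only its word and its last state.

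The probability of a given block from $x$ is a polynomial in $\theta$, positive on $\mathcal G_n$ unless it vanishes identically. For $h\in\mathbb C^N$, let $R(h)$ be the ratio of its values at $\theta+h$ and at $\theta$, evaluated at the first block. The *score* $\sigma(h)$ is the part of $R(h)$ that is linear in $h$.

For $\mathcal C\subset\mathcal G_n$, let $H(\mathcal C)$ be the complex absolutely convex hull of $\mathcal C-\mathcal C$. We say that $\mu$ is *$\lambda$-adapted* to $\mathcal C$ if
$$\mathbb E_x|R(h)|^4\le4/3\qquad\text{for all }x,\ \theta\in\mathcal C,\ h\in\lambda H(\mathcal C).$$
In that case $\mathbb E_xR(h)=1$, by analytic continuation from small real $h$. Expanding $|R|^4$ then gives
$$\tfrac13\|R-1\|_4^4\le\mathbb E_x|R|^4-1\le10\|R-1\|_2^2+2\|R-1\|_4^4.\tag{3}$$
For $h\in\epsilon\lambda H(\mathcal C)$ and $\epsilon\le1/2$, Schwarz's lemma and Cauchy's estimates yield
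$$\|R-1\|_4,\ \|\sigma\|_4\le\epsilon,\qquad\|R-1-\sigma\|_4\le2\epsilon^2,\qquad\mathbb E_x|R|^4\le1+12\epsilon^2.\tag{4}$$

**Lemma A.1.**

1. *Fix $\theta$ and $h$. Suppose that $\mu$-blocks satisfy $\mathbb E_x|R(h)|^4\le1+p(x)/9$ for all $x$, where $0<p\le1$. Then $p\mu$-blocks satisfy $\mathbb E_x|R(h)|^4\le4/3$.*
2. *If $\mu$ is $\lambda$-adapted and $p\le1$ is constant, then $p\mu$ is $(\lambda\sqrt p/11)$-adapted.*
3. *If $\mu$ is $\lambda$-adapted to $\mathcal C$ and $\lambda'\ge\lambda$, then $\mathcal C$ splits into at most $(5\lambda'/\lambda)^N$ sets to which $\mu$ is $\lambda'$-adapted.*

*Proof.* For 1, retain each mark at $x$ with probability $p(x)$. Let $R_j$ be the product of the block ratios up to the first retained mark, or 0 if that mark is not among the first $j$. We have $p+\frac98(1-p)(1+\frac p9)\le\frac98$. Induction on $j$ therefore gives $\mathbb E_x|R_j|^4\le\frac98(1+p(x)/9)\le\frac54$. The new ratio is a conditional expectation of $\lim R_j$.

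Assertion 2 follows from assertion 1 and (4).

For 3, the set $\mathcal C$ has diameter at most 1 in the norm whose unit ball is the real convex hull of $\mathcal C-\mathcal C$. The usual volume bound splits it into the stated number of sets of diameter at most $\lambda/\lambda'$. ∎

### A.2. Regular states

Fix $\theta$, $\mu$ and a state $o$, and work under $\mathbb P_o$. The excursions from $o$ are i.i.d. Let $q$ be the probability that an excursion contains a mark, and let $V_v$ be the number of returns to $o$ by time $v$. For $i\le v$, put
$$g_v(i)=\mathbb P_o(S_v=o\mid Y_1^v,S_0^{v-i}).$$
Let $\mathcal W_u$ be the linear space of signed measures of the form $\sum_zw_z(y_1^u)\mathbb P^z(y_{u+1},y_{u+2},\dots)$. This space does not depend on $\theta$.

We call $o$ *$\eta$-regular* for $(\theta,\mu)$ if the following conditions hold for some $D\ge n^{1/10}/2$, with $u=\lceil\eta D\rceil$.

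- **(R1)** With probability at least $1-\eta$, both $\sum_{i=1}^v\mu(S_i)$ and $qV_v$ are within $\eta$ of $v/D$ for all $v\le D/\eta$.
- **(R2)** $q\sum_{u\le v\le D/\eta}\mathbb E_o|g_v(u)-g_v(v)|\le\eta$.
- **(R3)** The distribution of $Y_1^{\lfloor D/\eta\rfloor}$ is within $\eta$ of $\mathcal W_u$.

**Lemma A.2.** *For every $\xi\in(0,1)$ there are $\rho\in(0,10^{-4}\xi]$, an integer $t$ and $\eta>0$, depending only on $\xi$, such that the following holds for large $n$. Suppose that $t\mu$ is a marking that is $(\sqrt t/\rho)$-adapted to $\mathcal C$, and that $o$ is $\eta$-regular for $(\theta,\mu)$ for all $\theta\in\mathcal C$. Then the score of the $\mu$-block from $o$ satisfies*
$$\|\sigma(h)\|_2^2\le\xi\rho^2\qquad\text{for all }\theta\in\mathcal C,\ h\in H(\mathcal C).$$

*Proof.* By Lemma A.1 and (4), $\|\sigma(h)\|_4\le11\rho$. By linearity and interpolation, it is enough to make $\mathbb E|\sigma(h)|/\rho$ arbitrarily small for $h=\theta'-\theta$ with $\theta'\in\mathcal C$.

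Fix a large integer $M$. Below, $o(1)$ denotes a quantity that tends to zero when we let first $\eta\to0$, then $t\to\infty$, then $\rho\to0$. All bounds are uniform in the model.

Call the $t\mu$-blocks *short*. Let $\rho\sigma_b$ be the score of the $b$-th short block, and let $\Sigma_b=\sigma_1+\dots+\sigma_b$. By (4), the $\sigma_b$ are martingale differences with conditional $L^4$ norm at most $t^{-1/2}$. A $\mu$-block consists of $B$ short blocks, where $B$ is an independent geometric variable of mean $t$. Thus
$$\sigma(h)/\rho=\mathbb E[\Sigma_B\mid\mu\text{-block}],\qquad\|\Sigma_B\|_2\le1.$$

Put $U=\lfloor MD\rfloor$, $B_0=2Mt$, $\Sigma^*=\max_{b\le B_0}|\Sigma_b|$ and $\sigma^*=\max_{b\le B_0}|\sigma_b|$. Then
$$\|\Sigma^*\|_4\le C\sqrt M,\qquad\|\sigma^*\|_4\le(2M/t)^{1/4},\qquad\|qV_U\|_4\le CM.\tag{5}$$
The first bound is Burkholder's inequality. The last follows from (R1) and the renewal inequality $\mathbb P(V_U\ge i+j)\le\mathbb P(V_U\ge i)\mathbb P(V_U\ge j)$.

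Let $b(v)$ be the number of short marks up to time $v$. By (R1) and the conditional independence of the marks, the following properties hold up to time $2U$:

- **(a)** $b(v)/t-v/D=o(1)$ uniformly;
- **(b)** the short marks, counting time 0, are more than $5u$ apart;
- **(c)** successive visits to $o$ are at most $3u$ apart.

Their failure probability tends to zero as $\eta\to0$ and then $t\to\infty$, so it is negligible compared with any power of $\rho$.

*Step 1: the letters alone carry little information.* Let $\mathcal L$ be the event that the first $B_0$ short blocks contain at least $U$ letters. Let $R^*$ be the product of their ratios, and put
$$F(\zeta)=\mathbb E[R^*(\zeta h)\mathbb 1_{\mathcal L};\,Y_1^U\in\cdot\,].$$
For $|\zeta|\le1/(5\rho\sqrt M)$, (4) gives $\mathbb E|R^*(\zeta h)|^4\le e$. Hence
$$\|F(1)-F(0)-F'(0)\|\le CM\rho^2,$$
and the distributions of these blocks under $\theta$ and $\theta'$ differ by $o(1)$.

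By (a), the first $t$ short blocks have total length $(1+o(1))D$ with high probability. The values of $D$ for $\theta$ and $\theta'$ therefore agree within a factor 2.

By Hölder's inequality, $F(0)$ and $F(1)$ are within $\rho\,o(1)$ of the distributions of $Y_1^U$ under $\theta$ and $\theta'$. The spaces $\mathcal W_u$ increase with $u$. So (R3) shows that the signed measure $\mathbb E[\Sigma_{B_0};Y_1^U\in\cdot\,]$ is within $o(1)$ of $\mathcal W_{2u}$.

The marginal of this measure on $Y_1^{3u}$ has norm $o(1)$. Indeed, by (b) these letters belong to the first short block with probability $1-o(1)$, and $\|\sigma_1\|_1=o(1)$.

The $\mathbb P^z$ span a fixed finite-dimensional space. Hence, once $u$ is large, the norm of an element of $\mathcal W_{2u}$ is at most twice that of its marginal on $3u$ letters. It follows that $\mathbb E[\Sigma_{B_0}|Y_1^U]$ is $o(1)$ in $L^1$, and by (5) also in $L^2$.

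Let $\Sigma^{(v)}=\Sigma_{b(v-u)\wedge B_0}$. By optional stopping, $\Sigma_{B_0}$ and $\Sigma_{(b(v)+1)\wedge B_0}$ have the same conditional expectation given $Y_1^v$. The latter differs from $\Sigma^{(v)}$ by at most $2\sigma^*$ under (b), and always by at most $2\Sigma^*$. Doob's inequality now gives
$$\Big\|\max_{u\le v\le U}\big|\mathbb E[\Sigma^{(v)}|Y_1^v]\big|\Big\|_2=o(1).\tag{6}$$

*Step 2: the last state adds little information.* Let $\tau$ be the first $\mu$-mark and $\kappa<\tau$ the last earlier visit to $o$. We have $\mathbb P(\tau>U)\le e^{-M}+o(1)$. If $\tau\le U$ and (a)–(c) hold, then $\kappa\ge u$ and $\Sigma^{(\kappa)}=\Sigma_{B-1}$. Hence
$$\mathbb E\big|\Sigma_B-\Sigma^{(\kappa)}\mathbb 1\{u\le\kappa\le U\}\big|\le C\sqrt Me^{-M/2}+o(1).$$

Given $\kappa$, what happens after $\kappa$ is independent of the past. Therefore
$$\frac{\mathbb E|\sigma(h)|}\rho\le C\sqrt Me^{-M/2}+o(1)+q\sum_{v=u}^U\big\|\mathbb E[\Sigma^{(v)}\mathbb 1\{S_v=o,\tau>v\};Y_1^v\in\cdot\,]\big\|.$$

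We make two replacements in the last sum.

First, averaging over $B$ replaces $\mathbb 1\{\tau>v\}$ by $(1-1/t)^{b(v)}$. By (a) and (5), this can be replaced by the constant $e^{-v/D}\le1$ at a total cost $o(1)$.

Second, $\Sigma^{(v)}$ depends only on the path and the short marks up to $v-u$. So $\mathbb 1\{S_v=o\}$ can be replaced exactly by $g_v(u)$. We then replace $g_v(u)$ by $g_v(v)$. Truncate $|\Sigma^{(v)}|$ at $\eta^{-1/2}$ and use (R2). The cost is at most
$$\sqrt\eta+\sqrt\eta\;\mathbb E\Big[qV_U\big(\Sigma^{*2}+\max_v\mathbb E[\Sigma^{*2}|Y_1^v]\big)\Big]\le CM^2\sqrt\eta .$$

What remains is at most $\mathbb E\big[qV_U\max_v|\mathbb E[\Sigma^{(v)}|Y_1^v]|\big]$, which is $o(1)$ by (5) and (6). Since $M$ is arbitrary, the lemma follows. ∎

### A.3. Most scales are regular

Put $G=n^{1/4}$ and $T=\lfloor\sqrt n\rfloor$. Let $J$ be an integer such that $\beta:=\xi^J\ge n^{-1/20}$. Let $E_o$ be the event that $o$ is visited at least $\beta n$ times in $n$ steps. We call $o$ *heavy* for $\theta$ if
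$$\sum_{y\in\mathcal Y^n}\min\{\mathbb P_0(y),\mathbb Q_\theta(y;E_o)\}\ge e^{-G}.\tag{7}$$

**Lemma A.3.** *Let $\mu_1,\dots,\mu_I$ be markings with values in $[n^{-1/4},n^{-1/10}]$, with $\mu_1$ constant. Assume that $\mu_{i+1}=\mu_i/2$, except for at most $J$ indices at which $\xi\mu_i/2\le\mu_{i+1}\le\mu_i/2$. If $o$ is heavy for $\theta$, then it is $\eta$-regular for $(\theta,\mu_i)$ for all but $C(\eta)\Gamma$ indices, where*
$$\Gamma=J+2\log(1/\beta)+\log(8/\pi_*).$$

*Proof.* We first draw two consequences of (7). Let $L$ be the length of an excursion from $o$, and let $\chi(a)=-\log\mathbb E_oe^{-aL}$. Chernoff's bound gives $e^{-G}\le\exp(an-(\beta n-1)\chi(a))$. Hence
$$a\le\chi(a)\le3a/\beta\qquad\text{for }a\ge1/T.\tag{8}$$

Next, normalize the summand of (7) to a probability, and extend it to paths by $\mathbb Q_\theta(\cdot\,|y,E_o)$. The resulting distribution has relative entropy at most $G$ with respect to $\mathbb Q_\theta$.

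Choose a window of $T$ steps uniformly at random, and let $\nu$ be the distribution of its initial state. Then $\nu(o)\ge\beta/2$. By the chain rule and Pinsker's inequality, the distribution of the window is within $\zeta=\sqrt{TG/n}$ in total variation of $\sum_x\nu(x)\mathbb P_x$.

Extend the same probability to paths of $Z$ instead. The same argument shows that the letters in the window are within $\zeta$ of a mixture of the $\mathbb P^z$. So for all $E\subset\mathcal Y^T$,
$$\nu(o)\mathbb P_o(E)\le\mathbb P_0(E)/\pi_*+2\zeta.$$
Remove the words for which $\nu(o)\mathbb P_o>2\mathbb P_0/\pi_*$ and renormalize. Since $\zeta/\beta\to0$, we obtain a probability $\mathbb P'$ on $\mathcal Y^T$ with
$$\mathbb P'\le\frac8{\beta\pi_*}\mathbb P_0,\qquad\|\mathbb P'-\mathbb P_o\|\to0.\tag{9}$$

We now discard indices, using a constant $\epsilon>0$ that is small in terms of $\eta$.

*Condition (R1).* Let $\Lambda_i$ be the sum of $\mu_i$ along an excursion, and let $\psi_i=-\log\mathbb E_oe^{-\Lambda_i}$. By concavity, $\log(2\psi_{i+1}/\psi_i)$ is nonnegative at ordinary indices and at least $\log\xi$ at exceptional ones. By (8), these terms add up to at most $\log(3/\beta)$. After discarding $C\Gamma/\epsilon$ indices, we may assume that $i$ is ordinary and that $2\psi_{i+1}\le(1+\epsilon)\psi_i$.

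Let $a_i$ be the integer power of two such that $\chi(a_i/2)<\psi_i\le\chi(a_i)$. It lies in $[n^{-1/4},2n^{-1/10}]$. The remaining $\psi_i$ are separated by factors of at least $3/2$, so each value $a_i$ occurs at most twice. The nonnegative terms $\log(2\chi(a/2)/\chi(a))$ also telescope. After discarding $C\Gamma/\epsilon$ further indices, we have $2\chi(a_i/2)\le(1+\epsilon)\chi(a_i)$.

Set $D=\chi(a_i)/(a_i\psi_i)\in[1/a_i,2/a_i]$. Let $\Lambda^{(j)}$ and $L^{(j)}$ be the sums of $\Lambda_i$ and $L$ over $j\le2/(\eta\psi_i)$ excursions. The first two moments of $\exp(-\Lambda^{(j)}/2)$ are $e^{-j\psi_{i+1}}$ and $e^{-j\psi_i}$. By Chebyshev's inequality, $\Lambda^{(j)}-j\psi_i\to0$ in probability as $\epsilon\to0$. In the same way, $L^{(j)}/D-j\psi_i\to0$.

Moreover, $\psi_i\le3n^{-1/20}$ by (8), and $q/\psi_i\to1$ because $\max\mu_i\to0$. Monotonicity makes the two convergences uniform in $j$. This proves (R1).

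*Condition (R3).* Write $U=\lfloor D/\eta\rfloor\le T$. Each point belongs to at most $C\log(1/\eta)$ of the remaining intervals $[u,U]$. Thus any given nondecreasing function with values in $[0,\Gamma]$ increases by at most $\epsilon$ on $[u,U]$, except for $C\Gamma\log(1/\eta)/\epsilon$ indices.

Apply this to the relative entropy of $\mathbb P'$ with respect to $\mathbb P_0$ on the first $v$ letters, which is at most $\Gamma$ by (9). By Pinsker's inequality, $\mathbb P'$ on $U$ letters is within $\sqrt{2\epsilon}$ of $\mathbb P'(y_1^u)\mathbb P_0(y_{u+1}^U|y_1^u)$. This measure belongs to $\mathcal W_u$, which proves (R3).

*Condition (R2).* Let $\mathbf P$ be the probability on pairs $(v,\text{path})$, $v\ge0$, given by
$$(1-e^{-\chi(1/T)})\,e^{-v/T}\,\mathbb P_o(\,\cdot\,;S_v=o).$$
The function $\Phi(j)=-\mathbf E\log g_v(j\wedge v)$ is nondecreasing. By (8), it is at most
$$\log\mathbf E\frac1{g_v(v)}\le\log\frac{1-e^{-\chi(1/T)}}{1-e^{-1/T}}\le\log\frac6\beta.$$
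So we may also assume that $\Phi(U)-\Phi(u)\le\epsilon$.

Define $\mathbf P'$ like $\mathbf P$, with $g_v(U\wedge v)$ in place of $\mathbb 1\{S_v=o\}$. As $j$ decreases from $U$ to $u$, the ratio $g_v(j\wedge v)/g_v(U\wedge v)$ is the density martingale of $\mathbf P$ with respect to $\mathbf P'$. Its terminal relative entropy is $\Phi(U)-\Phi(u)$. Put $\epsilon'=C\epsilon^{1/4}$. By the inequalities of Pinsker and Doob, all the $g_v(j)$ with $u\le j\le U\wedge v$ agree within a factor $1+\epsilon'$, outside an event of $\mathbf P$-probability at most $\epsilon'$.

Let $T_j$ be the $j$-th return time, and let
$$\mathcal N_j=\{u\le T_j\le U,\ g_{T_j}(u)>(1+\epsilon')g_{T_j}(T_j)\}.$$
Since excursions are i.i.d., the corresponding event for the last $j$ excursions before $v$ has $\mathbf P$-probability $\mathbb E_o[e^{-T_j/T};\mathcal N_j]$. Hence $\mathbb P_o(\mathcal N_j)\le e\epsilon'$ for every $j$. Finally,
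$$\mathbb E_o|g_v(u)-g_v(v)|=2\,\mathbb E_o[(1-g_v(v)/g_v(u))_+;S_v=o].$$
The left side of (R2) is therefore at most
$$2\epsilon'\,\mathbb E_o[qV_U]+2q\sum_{j\ge1}\min\{e\epsilon',\mathbb P_o(V_U\ge j)\}.$$
As in (5), $qV_U$ has an exponential tail that depends only on $\eta$. So this bound is below $\eta$ when $\epsilon$ is small. ∎

### A.4. Counting the cells

Let $\xi\le e^{-8}$ be an absolute constant, to be fixed below. Take $\rho,t,\eta$ from Lemma A.2 and put $p_*=2\cdot10^4\rho^2$. Let $W$ be a multiple of 3 that is large in terms of these constants, and let
$$J=\lfloor\log n/(20W)\rfloor,\qquad\delta=1/(500W).$$
If $N>e^{J/5}$, then $|\mathcal G_n|\le(2\sqrt n\,e^{-J/20})^N$, and Lemma 2.1 gives the result. From now on $K\le N\le e^{J/5}$.

*Choice of scales.* Let $s_i=2^{-i}n^{-1/10}$. Divide $\{1,\dots,JW\}$ into $J$ consecutive windows of length $W$. Fix $\theta$ and start with $w_1\equiv1$. In window $d$, put $\mu_i=s_iw_d$, and draw $i_d$ uniformly from the middle third of the window. Set $w_{d+1}(x)=\xi w_d(x)$ if $x$ is $\eta$-regular for $(\theta,\mu_{i_d})$, and $w_{d+1}(x)=w_d(x)$ otherwise.

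For a heavy state, Lemma A.3 bounds the sum over $d$ of the conditional probabilities of being irregular by $3C(\eta)\Gamma/W\le J/8$. The exponential supermartingale bound shows that the state is irregular at $J/2$ or more steps with probability at most $e^{-J/2+(e-1)J/8}\le e^{-J/4}$. Since $K<e^{J/4}$, we can fix $(i_d)$, depending on $\theta$, so that
$$w_{J+1}(o)\le\xi^{J/2}\quad\text{for every heavy }o.\tag{10}$$

*Construction of cells.* Group the points of $\mathcal G_n$ according to $(i_d)$ and the $J$ sets of regular states. This gives at most $W^J2^{KJ}\le n2^{NJ}$ groups. Split each group into at most $(CN\log n)^{3N}$ cells, within which each transition or emission probability varies by a factor at most $1.01$. The marking $1$ is 1-adapted to these cells.

Suppose that $s'w_d$ is 1-adapted to the current cells, where $s'=1$ if $d=1$ and $s'=p_*s_{i_{d-1}}$ otherwise. Since $W$ is large, $ts_{i_d}\le s'$. By Lemma A.1, each cell splits into at most
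$$\big(55\rho^{-1}\sqrt{s'/s_{i_d}}\big)^N=\big(C\sqrt{s'/(p_*s_{i_d})}\big)^N$$
cells $\mathcal C$ to which $t\mu_{i_d}$ is $(\sqrt t/\rho)$-adapted.

For $\mu_{i_d}$-blocks and $h\in H(\mathcal C)$, (4) holds with $\epsilon=11\rho$. Hence $\mathbb E_x|R(h)|^4\le1+p_*/9$ for every $x$. For regular $x$, Lemma A.2 together with (3) and (4) improves this bound to $1+\xi p_*/9$. By Lemma A.1, the marking $p_*s_{i_d}w_{d+1}$ is 1-adapted to $\mathcal C$.

After $J$ steps, each initial cell has been split into at most $C^{NJ}s^{-N/2}$ cells, where $s=p_*s_{i_J}$. The marking $sw_{J+1}$ is 1-adapted to them. Put $B=\lceil6ns\xi^{J/2}\rceil\ge\sqrt n$. Split each cell once more, into at most $(50\sqrt B)^N$ cells to which this marking is $10\sqrt B$-adapted. The total number of cells is at most
$$n^{N/2+1}(CN\log n)^{3N}(C\xi^{1/4})^{NJ}.\tag{11}$$
The constant $C$ does not depend on $\xi$. We fix $\xi$ so that $C\xi^{1/4}\le e^{-2}$.

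*The sum over one cell.* Let $\mathbb Q^B_\theta(y)$ be the $\mathbb Q_\theta$-probability that the first $B$ blocks contain at least $n$ letters and begin with $y\in\mathcal Y^n$. Fix $\theta$ in a final cell $\mathcal C$, and write $H=H(\mathcal C)$. By (4), the holomorphic extension of $\mathbb Q^B$ satisfies $\sum_y|\mathbb Q^B_{\theta+h}(y)|\le2$ for $h\in2H$.

For $\theta'\in\mathcal C$, the value $\mathbb Q^B_{\theta'}(y)$ is the mean of this extension over $\theta'+H\subset\theta+2H$. Comparing the volumes of these two sets gives
$$\sum_y\max_{\theta'\in\mathcal C}\mathbb Q^B_{\theta'}(y)\le2\cdot4^N.\tag{12}$$

*The exceptional set.* Suppose that no event $E_o$ with $o$ not heavy occurs. By (10), the conditional mean of the number of marks up to time $n$ is then at most $ns(\xi^{J/2}+K\xi^J)\le B/3$. So $B$ marks occur with conditional probability at most $e^{-B/3}\le e^{-G}$.

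It follows that $\mathbb Q_\theta-\mathbb Q^B_\theta$ is bounded by a sum of at most $K+1$ measures $\mathbb Q'$, each with $\sum_y\min\{\mathbb P_0(y),\mathbb Q'(y)\}\le e^{-G}$. Each of them satisfies $\mathbb P_0\{\mathbb Q'\ge\mathbb P_0\}\le e^{-G}$.

Let $\Omega_n$ exclude these events for all models with $N\le e^{J/5}$ and all their grid points. There are at most $\exp(n^{1/100})$ such events, so $\Omega_n$ has the required probability. On $\Omega_n$ we have $\mathbb Q_\theta\le\mathbb Q^B_\theta+(K+1)\mathbb P_0$. Lemma 2.1, (11) and (12) now give, for large $n$,
$$\sum_{y\in\Omega_n}\mathrm{ML}_{k,m}(y)\le n^{N/2+1}e^{-NJ}\le n^{(1/2-\delta)N+1}.\qquad∎$$

## Appendix B. Proof of Lemma 3.5

We follow Yomdin's method of successive reparametrizations [17]. It is combined with an induction on the approximate rank of matrix products, analogous to the induction on width in [5]. The classes in Lemma B.2 are a quantitative version of the decomposition of inhomogeneous Markov chains described in [15].

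The notation of Appendix A is not retained. Fix an integer $q\ge2$ and put $\ell=\log n$. Constants may depend on $k,m,r,q$ and $\mathbb P_0$.

Let $\mathfrak A=C^q([0,1]^N)$, with the algebra norm $\|g\|=\sum_{|\alpha|\le q}\sup|\partial^\alpha g|/\alpha!$. Let $[g]$ be the same sum without the term $\alpha=0$. If $g$ vanishes somewhere, then $\|g\|\le2[g]$. A *chart* is a $C^q$ map $\varphi$ of the cube into itself such that $[g\circ\varphi]\le[g]$ for all $g$. Subdividing the cube into $u^N$ subcubes divides all seminorms by at least $u$.

Matrices carry the maximal row sum norm, and $\Lambda^\rho$ denotes the $\rho$-th exterior power. Thus $\|\Lambda^\rho M\|$ is submultiplicative and at most $\|M\|^\rho$.

We use the Yomdin–Gromov algebraic lemma [3, 11], in the following form.

> Consider a compact subset of $[-1,1]^e$ of dimension at most $N$, defined by at most $d$ polynomial equations and inequalities of degree at most $d$. It is the union of the images of at most $C(e,d,N,q)$ maps of class $C^q$ on $[0,1]^N$ whose derivatives of orders $1,\dots,q$ are bounded by 1.

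**Lemma B.1.** *Let $t\ge1$ and $h\ge\epsilon>0$. Consider a finite family of functions $g\in\mathfrak A$ with $[g]\le th$ and $|g|\le h$ on a set $A$. Then $A$ is covered by at most $Ct^{N/q}(h/\epsilon)^N$ charts on which all these functions have seminorm at most $\epsilon$.*

*Proof.* Subdivide the cube into $\lceil t^{1/q}\rceil^N$ subcubes and rescale. Each $g/h$ becomes a polynomial of degree less than $q$, bounded by $C$ on $A$, plus a remainder of norm at most $C$.

Among these polynomials, choose a basis of their span with maximal determinant. All the others are combinations of it with coefficients in $[-1,1]$. Apply the algebraic lemma to the graph of this basis over the set where it is bounded by $C$. A final subdivision by a factor $Ch/\epsilon$ gives the result. ∎

**Lemma B.2.** *There are $\eta,\epsilon_0>0$, depending only on $k$, with the following property. Let $W_1,\dots,W_t$ be stochastic $k\times k$ matrices, and write $W_{s:b}=W_s\cdots W_b$. Assume that*
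$$\|\Lambda^\rho W_{1:t}\|\ge1-\eta,\qquad\max_b\|\Lambda^{\rho+1}W_b\|\le\eta/t.$$
*Let $W'_b(i,j)=W_b(i,j)e^{\Delta_b(i,j)}$, where $\Delta_b(i,j)\in\mathfrak A$ has norm at most $\epsilon\le\epsilon_0$.*

*Then there are $\xi_b^a\in\mathfrak A$, $1\le a\le\rho$, of norm at most $C\epsilon$. Their values at a point depend only on the $W$'s and on the values of the $\Delta$'s there, and they vanish where all the $\Delta$'s do. The sums $\sigma^a_{s:b}=\xi^a_s+\dots+\xi^a_b$ have two properties.*

1. *At every point of the cube, $\|\Lambda^\rho W'_{s:b}\|\le C\exp(-\max_a|\sigma^a_{s:b}-\sigma^1_{s:b}|)\,\|W'_{s:b}\|^\rho$.*
2. *If $\|\sigma^a_{s:b}-\sigma^1_{s:b}\|\le\epsilon$ for all $a,s,b$, then $\|e^{-\sigma^1_{1:t}}W'_{1:t}-W_{1:t}\|\le C\epsilon$.*

*Proof.* *Step 1: classes.* Determinants are bounded by permanents. So independent draws from some $\rho$ rows of $W_{1:t}$ are distinct with probability at least $1-\eta$. Assign each column to whichever of these rows has the largest entry there. Each row then has mass at least $1-k\sqrt\eta$ on its own columns.

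Let $f^a_t$ be the indicator of the columns of the $a$-th row, and let $f^a_{b-1}=W_bf^a_b$. Then $\sum_af_b^a=1$. The maximum $m^a_b$ of $f^a_b$ is nondecreasing in $b$ and at least $1-k\sqrt\eta$. Let $i^a_b$ attain it, and put
$$e_b=\eta/t+\sum_a(m^a_b-m^a_{b-1}),\qquad\text{so that}\quad\sum_be_b\le C\sqrt\eta.$$

Partition the indices into classes $A^a_b$, according to which $f^a_b$ is largest. By Markov's inequality, the row $W_b(i^a_{b-1},\cdot)$ has mass at most $4e_b$ outside $A^a_b$. Let $\nu^a_b$ be this row conditioned on $A^a_b$, and let $\nu_0^a$ be the point mass at $i_0^a$.

For any row $w$ of $W_b$, we have $\|w\wedge\nu_b^1\wedge\dots\wedge\nu_b^\rho\|\le Ce_b$. Pairing with the indicators of the classes and of one index gives
$$\Big\|w-\sum_aw(A^a_b)\nu^a_b\Big\|\le Ce_b.\tag{13}$$
Put $p_c=(\nu^a_{b-1}W_b)(A^c_b)$ and $e_0=0$. By (13),
$$m^a_{b-1}-Ce_{b-1}\le\nu^a_{b-1}W_bf^a_b\le\sum_cp_cf^a_{b-1}(i^c_{b-1})+Ce_b\le m^a_{b-1}-\tfrac12(1-p_a)+Ce_b .$$
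Hence $1-p_a\le C(e_{b-1}+e_b)$.

Define $V_b(i,\cdot)=\nu^a_b$ for $i\in A^a_{b-1}$. Let $\gamma_b$ be the largest value of $\sum_{i,j}w(i)|W_b-V_b|(i,j)$ when $w$ is one of the $\nu^a_{b-1}$ or a row of $W_{b-1}$. The last bound and (13) give $\sum_b\gamma_b\le C\sqrt\eta$.

*Step 2: perturbation within the classes.* Let $V'_b(i,j)=V_b(i,j)e^{\Delta_b(i,j)}$ and $x_t=1$. Define, backwards in $b$,
$$e^{\xi^a_b}=(V'_bx_b)(i^a_{b-1}),\qquad x_{b-1}(i)=e^{-\xi^a_b}(V'_bx_b)(i)\quad\text{for }i\in A^a_{b-1}.$$
If $\|x_b-1\|\le1/4$, then $(V'_bx_b)(i)=(\nu^a_bx_b)(1+O(\epsilon))$ on $A^a_{b-1}$. By induction, $x_b=1+O(\epsilon)$ and $\xi^a_b=O(\epsilon)$ uniformly.

Put $\tilde V_b(i,j)=e^{-\xi^a_b}V'_b(i,j)x_b(j)/x_{b-1}(i)$. These matrices preserve the classes, have row sums 1, and equal $V_b+O(\epsilon)$. Hence $\tilde V_{s:b-1}V_b=V_{s:b}$, and induction gives $\tilde V_{s:b}=V_{s:b}+O(\epsilon)$. Consequently,
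$$V'_{s:b}(i,\cdot)=e^{\sigma^a_{s:b}}\big(\nu^a_b+O(\epsilon)\big)\qquad\text{for }i\in A^a_{s-1}.\tag{14}$$
Two rows of $\tilde V_{s:b}$ in the same class differ by at most $2(C\epsilon)^{b-s+1}$. So, pointwise, $\|\Lambda^\rho V'_{s:b}\|\le C\exp\sum_a\sigma^a_{s:b}$.

*Step 3: conclusion.* We use the identity
$$W'_{s:b}=W'_sV'_{s+1:b}+\sum_{c=s+1}^bW'_{s:c-2}\,\big\{W'_{c-1}(W'_c-V'_c)\big\}\,V'_{c+1:b}.\tag{15}$$
The factor in braces has norm at most $C\gamma_c$, and it is within $C\epsilon\gamma_c$ of its value at $\Delta=0$.

For assertion 2, multiply each $W'_b$ and $V'_b$ by $e^{-\xi^1_b}$, and subtract the identity for $\Delta=0$. Let $E$ be the largest error over the products $W'_{1:b}$. By (14), $E\le C\epsilon+C\sqrt\eta\,E$, so $E\le C\epsilon$.

For assertion 1, the identity (15) for exterior powers gives in the same way $\|\Lambda^\rho W'_{s:b}\|\le C\exp\sum_a\sigma^a_{s:b}$.

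It remains to bound $\|W'_{s:b}\|$ from below. Run the chain $\tilde V$ from $\nu^a_{s-1}$. Since $\tilde V_c\le2V_c$ entrywise, the product of the factors $\min(1,W_c/V_c)$ along its path has mean at least $1-C\sum\gamma_c\ge1/2$. Hence $\|W'_{s:b}\|\ge e^{\sigma^a_{s:b}}/C$ for every $a$. The two bounds imply assertion 1. ∎

*Proof of Lemma 3.5.* Parametrize the model by $x\in[0,1]^N$, the logit of $p_i$ being $2\ell(2x_i-1)$. This cube contains $\mathcal G_n$. Put $M_v(i,j)=a(i,j)b(Y_v|Y_{v-m}^{v-1};j)$, and let $M_I$ be the ordered product over an interval $I\subset(m,n]$.

The entries of $M_v$ are at least $n^{-C}$. So any two entries of $M_I$ have ratio at most $n^C$, and $\|M_IM_{I'}\|\ge n^{-C}\|M_I\|\|M_{I'}\|$. The probability distributions
$$\mathbb Q'_\theta(y_1^v)=K^{-1}\mathbf 1^\top M_{(m,v]}\mathbf 1$$
satisfy $\mathbb Q_\theta\le K\mathbb Q'_\theta$.

*Step 1: time scales.* For $2\le\rho\le k$, call $I$ a *$\rho$-drop* if $\|\Lambda^\rho M_I\|\le e^{-\ell^3}\|M_I\|^\rho$. Call it a *1-drop* if $\|M_I\|\le e^{-\ell^3}\mathbb P_0(Y_I)$. Let $T_\rho(\theta)$ be the largest power of two $T\le2n$ such that an interval of length $T-1$ contains a $\rho$-drop with $\mathbb P_0$-probability at most $\pi_*/2$.

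There is an event $\Omega$ of probability $1-O(e^{-c\ell^2})$ on which the following hold for all $\theta\in\mathcal G_n$ and all $\rho$.

- **(a)** Every interval of length at most $T_\rho$ contains fewer than $\ell^2$ disjoint $\rho$-drops.
- **(b)** Every interval of length at least $\ell^2T_\rho$ contains a $\rho$-drop.
- **(c)** $R(I):=\log(\|M_I\|/\mathbb P_0(Y_I))$ is at most $\ell^2$, and is additive over two adjacent intervals up to $2\ell^2$.

For (a), an interval of length $T_\rho-1$ contains a drop with probability at most $1/2$ given any state of $Z$ before its $m$ letters of context. Keep every $(m+1)$-th drop and use the strong Markov property.

For (b), if $T_\rho\le n$, then by irreducibility each stretch of length $2T_\rho+C$ contains a drop with conditional probability at least $c$. Property (c) follows from Markov's inequality and $\mathbb P^z\le\mathbb P_0/\pi_*$. All the union bounds have polynomial size.

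If $\ell^2T_1(\theta)\le n/4$, then (b) and (c) give $\mathbb Q'_\theta(Y_1^v)\le\mathbb P_0(Y_1^v)$ on $\Omega$ for all $v\in(n/2,n]$. We discard these points. For the others, (a) cuts $(m,v]$ into $O(\ell^4)$ single sites and intervals that are not 1-drops. Then (c) gives
$$|\log\mathbb Q'_\theta(Y_1^v)-\log\mathbb P_0(Y_1^v)|\le\ell^8\qquad\text{on }\Omega.\tag{16}$$
Divide these points into at most $\ell^C$ sets $A$ on which $T_1,\dots,T_k$ are constant.

*Step 2: charts.* Call a chart *$T$-tame* if all the functions $\log M_I(i,j)-\log M_I(i',j')$, for $y\in\Omega$ and $|I|\le T$, have seminorm at most 1 on it. After an initial subdivision into $\ell^C$ cubes, every $\log M_v(i,j)$ has seminorm at most $1/2$.

Suppose that these differences have seminorm at most $\epsilon$, and let $x_*$ be a point of the chart. Then
$$M_I(i,j)=e^{\lambda_I}M_I(i,j)(x_*)\,e^{\Delta_I(i,j)},\qquad\|\Delta_I(i,j)\|\le2\epsilon,\tag{17}$$
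where $\lambda_I$ is a scalar function and $\Delta_I(x_*)=0$. Multiplying $u$ such expressions shows that a $T$-tame chart splits into $(Cu)^N$ charts that are $uT$-tame.

Put $S_{k+1}=1$, $S_\rho=\max(S_{\rho+1},T_\rho)$ for $\rho\ge2$, and $S_1=2n$. We claim that the points of $A$ in an $S_{\rho+1}$-tame chart are covered by $\ell^C(S_\rho/S_{\rho+1})^{2N/q}$ charts that are $S_\rho$-tame.

Let $U=\lceil\ell^2S_{\rho+1}\rceil$. After subdivision into $\ell^C$ charts, (17) holds with $\epsilon=\ell^{-6}$ for $|I|\le2U$. We may assume that $S_\rho>2U$.

Cut any $I$ with $2U<|I|\le S_\rho$ into blocks of lengths in $[U,2U)$, with matrices $M^{(1)},\dots,M^{(t+1)}$. Fix a point $x_*$ of $A$ in the chart and a column $h_t$ of $M^{(t+1)}(x_*)$. Put
$$h_{b-1}=M^{(b)}(x_*)h_b,\qquad W_b=\operatorname{diag}(h_{b-1})^{-1}M^{(b)}(x_*)\operatorname{diag}(h_b).$$
The $W_b$ are stochastic. The diagonal factors change the ratios that define drops by at most $n^C$. By (b), $\|\Lambda^{\rho+1}W_b\|\le n^Ce^{-\ell^3}\le\eta/t$. This also holds for $\rho=k$, since $\Lambda^{k+1}=0$.

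Call a run of blocks *quiet* if its product $W$ satisfies $\|\Lambda^\rho W\|\ge1-\eta$. Cut $1,\dots,t$ greedily into maximal quiet runs, each followed by one block. Any $2\ell^3/\eta$ consecutive such pairs form a $\rho$-drop for $x_*$, so by (a) there are $O(\ell^5)$ pieces. For $\rho=1$ there is a single quiet run.

Apply Lemma B.2 to each quiet run, with the perturbations (17). The functions $\sigma^a_{s:b}-\sigma^1_{s:b}$ have seminorm at most $t$. They are $O(\ell^5)$ on $A$. Indeed, by assertion 1 each change of size $2\ell^3$ produces a $\rho$-drop for the point considered, and (a) limits the number of drops.

Apply Lemma B.1 to all these functions at once, over all $y\in\Omega$, intervals, columns and points $x_*$. This reduces their seminorms to $\epsilon$.

In each new chart that meets $A$, take $x_*$ in that chart. The corresponding functions vanish at $x_*$, so assertion 2 of Lemma B.2 applies to every quiet run. Multiply over the $O(\ell^5)$ pieces. Each entry of the chosen column of $M_I$ equals its value at $x_*$ times
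$$\exp\Big(\sum_b\lambda_b+\sum_b\xi^1_b\Big)\big(1+O(1/\ell)\big)\qquad\text{in }\mathfrak A.$$
The first sum is common to all entries of $M_I$. So the differences of their logarithms have seminorm $O(t)$, and they are bounded by $C\ell$. A second application of Lemma B.1 proves the claim.

*Step 3: conclusion.* By the claim, $A$ is covered by $\ell^Cn^{2N/q}$ charts that are $n$-tame. After a bounded subdivision, (17) shows that $\log\mathbb Q'_\theta(Y_v|Y_1^{v-1})$ has seminorm at most 1. Hence $\log\mathbb Q'_\theta(Y_1^v)$ has seminorm at most $n$.

By (16) and Lemma B.1, we obtain $\ell^Cn^{3N/q}$ charts on each of which $\log\mathbb Q'_\theta(Y_1^v)$ varies by at most 1, for all $y\in\Omega$ and $v\le n$. These charts do not depend on the observations. Choose one parameter $\theta$ in each.

For each chosen $\theta$, the ratio $\mathbb Q'_\theta(Y_1^v)/\mathbb P_0(Y_1^v)$ is a nonnegative supermartingale of mean at most 1. The maximal inequality and Lemma 2.1 bound the probability in Lemma 3.5 by
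$$\ell^Cn^{3N/q-x}+O(e^{-c\ell^2}).$$
Since $q$ is arbitrary, the proof is complete. ∎

## References

[1] M. Braverman, S. Garg and D.P. Woodruff, The coin problem with applications to data streams. *Proc. FOCS* (2020).

[2] M. Braverman, S. Garg and O. Zamir, Tight space complexity of the coin problem. *Proc. FOCS* (2021).

[3] D. Burguet, A proof of Yomdin–Gromov's algebraic lemma. *Israel J. Math.* **168** (2008) 291–316.

[4] A. Chambaz and C. Matias, Number of hidden states and memory: a joint order estimation problem for Markov chains with Markov regime. *ESAIM: PS* **13** (2009) 38–50.

[5] E. Chattopadhyay, P. Hatami, O. Reingold and A. Tal, Improved pseudorandomness for unordered branching programs through local monotonicity. *Proc. STOC* (2018).

[6] I. Csiszár and P.C. Shields, The consistency of the BIC Markov order estimator. *Ann. Stat.* **28** (2000) 1601–1619.

[7] L. Finesso, *Consistent estimation of the order for Markov and hidden Markov chains*. Ph.D. Thesis, University of Maryland (1990).

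[8] C.-D. Fuh and T. Pang, Bayesian information criterion for general hidden Markov models: consistency and optimal error exponents. arXiv:2612.43516.

[9] E. Gassiat and S. Boucheron, Optimal error exponents in hidden Markov models order estimation. *IEEE Trans. Inf. Theory* **49** (2003) 964–980.

[10] E. Gassiat and R. van Handel, Consistent order estimation and minimal penalties. *IEEE Trans. Inf. Theory* **59** (2013) 1115–1128.

[11] M. Gromov, Entropy, homology and semialgebraic geometry. *Astérisque* **145–146** (1987) 225–240.

[12] J.C. Kieffer, Strongly consistent code-based identification and order estimation for constrained finite-state model classes. *IEEE Trans. Inf. Theory* **39** (1993) 893–902.

[13] C.C. Liu and P. Narayan, Order estimation and sequential universal data compression of a hidden Markov source by the method of mixtures. *IEEE Trans. Inf. Theory* **40** (1994) 1167–1180.

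[14] Y.M. Shtarkov, Universal sequential coding of single messages. *Probl. Inf. Transm.* **23** (1987) 175–186.

[15] I.M. Sonin, The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections* **4** (2008) 1–15.

[16] R. van Handel, On the minimal penalty for Markov order estimation. *Probab. Theory Relat. Fields* **150** (2011) 709–738.

[17] Y. Yomdin, Volume growth and entropy. *Israel J. Math.* **57** (1987) 285–300.

[18] S. Yonekura, A. Beskos and S.S. Singh, Asymptotic analysis of model selection criteria for general hidden Markov models. *Stochastic Process. Appl.* **132** (2021) 164–191.
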